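# Asymptotic Independence of Dirichlet and Simplicial Depths for Homogeneous Poisson Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Dirichlet depth ranks point process realizations by the geometric mean of their inter-event times. It was proposed as an inexpensive alternative to non-parametric depths, which are hard to compute when there are many events. We ask whether it gives the same ranks as they do. We consider population depths for a homogeneous Poisson process conditioned on $k$ events, with $k\to\infty$. The answer is yes for Tukey's halfspace depth and no for Liu's simplicial depth: the Dirichlet and simplicial ranks are asymptotically independent. We find the joint limit law, in which the simplicial depth is governed by the shortest inter-event times. The main step is an asymptotic formula for the simplicial depth of the uniform distribution on an arbitrary convex body $K\subset\mathbb R^k$. Outside a set of relative volume at most $1/k$, its $k$-th root is $(1+o(1))L_K\sqrt{e/k}\,W$, where $L_K$ is the isotropic constant and $W$ is a concave depth defined by harmonic means.

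*Keywords:* Point process, Dirichlet depth, Simplicial depth, Halfspace depth, Convex body

## 1 Introduction

A statistical depth orders observations from the center of a distribution outward. Two classical examples are the halfspace depth (Tukey 1975) and the simplicial depth (Liu 1990). For temporal point processes, Qi, Chen and Wu (2019) introduced the Dirichlet depth, which is defined on the simplex of inter-event times (IETs). Later proposals include the isometric log-ratio (ILR) depth of Zhou, Ma and Wu (2023) and the product depth of Shen et al. (2025).

Qi et al. motivate their definition by a homogeneous Poisson process (HPP) with two events. The IETs then fill a triangle, and the Dirichlet contours are rounded triangles. They remark that non-parametric depths, such as the halfspace and peeling depths, would give similar contours, but at a cost that becomes a problem in high dimension. This suggests a question. **When there are many events, does the Dirichlet depth rank realizations as the classical depths would?**

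For the halfspace depth, good tools are available. Pafis (2026), improving on Brazitikos, Giannopoulos and Pafis (2024), showed that on any convex body in $\mathbb R^k$ it is determined by the Cramér transform up to a factor $O(\sqrt k)$.

Much less is known about the simplicial depth in high dimension. For distributions with a density it is at most $2^{-k}$ (Wagner and Welzl 2001). It can be bounded in terms of the halfspace depth (Wagner 2003; Afshani, Sheehy and Stein 2015; Hayakawa, Lyons and Oberhauser 2023), but these bounds range from the first to the $k$-th power of that depth and do not determine ranks. Its average over a convex body is the normalized mean volume of a random simplex, whose $k$-th root has order $L_K/\sqrt k$ (Milman and Pajor 1989). We know of no earlier asymptotic formula for its value at a typical point of a general convex body, or of the simplex.

We prove such a formula for the uniform distribution on every convex body. It shows that the typical value is $k^{-(3/2+o(1))k}$, far below the average. On the IET simplex, it shows that the simplicial depth is governed by the few shortest IETs, whereas the Dirichlet and halfspace depths average over all of them. Take two independent HPP realizations with $k$ events each. As $k\to\infty$, the Dirichlet depth orders them as the halfspace depth does with probability tending to $1$, and as the simplicial depth does with probability tending to $1/2$.

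Sec. 2 defines the depths, treats the halfspace depth, and introduces the harmonic depth that appears in the formula. Sec. 3 states the asymptotic results. Sec. 4 gives two realizations that receive opposite extreme ranks, and Sec. 5 summarizes. The proofs are in the Supplementary Materials at the end.

## 2 Methods

### 2.1 Notation and Depth Definitions

Throughout, $n=k+1$ and the time domain is $[0,1]$. A realization $s_1\le\dots\le s_k$ has IETs $u_i=s_i-s_{i-1}$, where $s_0=0$ and $s_n=1$. For an HPP conditioned on $k$ events, the IET vector is uniform on
$$\Delta_k=\{u\in[0,\infty)^n: u_1+\dots+u_n=1\},$$
which we regard as a convex body in $\mathbb R^k$. The conditional Dirichlet depth is
$$D(u)=n\prod_{i=1}^n u_i^{1/n}.$$

More generally, let $K\subset\mathbb R^k$ be a convex body with volume $|K|$ and uniform distribution $\mu$. Let $X,X_0,\dots,X_k$ be independent with law $\mu$. The halfspace and simplicial depths are
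$$HD(u)=\inf\{\mu(H):H\ni u\text{ a closed halfspace}\},\qquad SD(u)=P\big(u\in\operatorname{conv}(X_0,\dots,X_k)\big).$$
Both are affine invariant, so they may be computed from either the event times or the IETs. The isotropic constant is $L_K=(\det\operatorname{Cov}X)^{1/(2k)}|K|^{-1/k}$.

The **rank** of $u$ under a depth $F$ is $R_F(u)=P(F(X)\le F(u))$. Ranks near $0$ indicate outliers, and ranks near $1$ indicate central observations.

### 2.2 Dirichlet Depth and Halfspace Depth

On the simplex, the halfspace depth can be compared directly with the Dirichlet depth.

**Proposition 2.1.** *For every $k\ge1$ and every interior point $u$ of $\Delta_k$,*
$$\frac{k^k}{n^n}\,D(u)^n\le HD(u)\le D(u)^n .$$
*The constant $k^k/n^n$, which exceeds $1/(en)$, is the best possible.*

The proof is in Part B. Comparisons of this kind are known for general bodies (Meyer and Werner 1998; Pafis 2026). The feature here is the optimal lower constant, which comes from a volume product inequality.

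### 2.3 Harmonic Depth

#### 2.3.1 Definition

Let $\mathcal A(K)$ be the set of affine functions that are nonnegative on $K$ and not identically zero.

**Definition 2.1.** *The harmonic depth of an interior point $u$ of $K$ is*
$$W(u)=\inf_{\ell\in\mathcal A(K)}\ \ell(u)\,E\frac1{\ell(X)} .$$

Thus $u$ is shallow when some nonnegative affine statistic is much smaller at $u$ than its harmonic mean. To describe $W$ on the simplex, define for $m\ge2$ and $y\in(0,\infty)^m$
$$\Psi_m(y)=\inf_{\theta\in[0,\infty)^m\setminus\{0\}}\ \langle\theta,y\rangle\int_0^\infty\frac{dt}{\prod_{i=1}^m(1+t\theta_i)} .\tag{2.1}$$

#### 2.3.2 Properties

Place the centroid of $K$ at the origin and put $\rho(u)=1-\|u\|_K$, where $\|\cdot\|_K$ is the gauge of $K$. Then
$$P(\rho(X)\ge t)=(1-t)^k,\qquad 0\le t\le1.\tag{2.2}$$

**Proposition 2.2.** *The following hold on the interior of any convex body.*

1. *$W$ is concave and affine invariant, and the infimum defining it is attained.*
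2. *$\rho\le W\le\min\{1,\,C\rho\log(e/\rho)\}$ for an absolute constant $C$.*
3. *$SD\le n^nW^k$.*
4. *If $K=\Delta_k$, then $W=k\Psi_n$. If $a\le b$ are the two shortest IETs of $u$, then*
$$ka\le W(u)\le 2ka\,\big(1+\log(b/a)\big).\tag{2.3}$$

The proof is in Part C. By the first two statements, $W$ is continuous, vanishes at the boundary, is maximal at the mean, and decreases along rays from the mean. It therefore has Properties P-1 to P-4 of Qi et al. (2019), as the Dirichlet depth does.

## 3 Asymptotic Theory

### 3.1 Simplicial Depth in a Convex Body

Our main result requires no symmetry or smoothness of the body.

**Theorem 3.1.** *For every $\varepsilon\in(0,1)$ there is $k_0$ with the following property. For every $k\ge k_0$ and every convex body $K\subset\mathbb R^k$, the inequalities*
$$(1-\varepsilon)\,L_K\sqrt{\frac ek}\;W(u)\ \le\ SD(u)^{1/k}\ \le\ (1+\varepsilon)\,L_K\sqrt{\frac ek}\;W(u)$$
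*hold for all $u$ outside a set of $\mu$-measure at most $1/k$. The left inequality holds at every interior point with $W(u)\ge n^{-2}$.*

The proof is in Parts D to F. An exceptional set is necessary, since the center of a centrally symmetric body has $SD^{1/k}=1/2$ (Wendel 1962).

The constants $L_K$ lie between two positive absolute constants, the upper bound being due to Klartag and Lehec (2025). By (2.2), $k\rho(X)$ converges in law to an exponential variable. Theorem 3.1 and Proposition 2.2(2) therefore give the following.

**Corollary 3.1.** *If $U_k$ is uniform on an arbitrary convex body in $\mathbb R^k$, then $\log SD(U_k)/(k\log k)\to-3/2$ in probability.*

### 3.2 Ranks for Homogeneous Poisson Process

Let $\Gamma_1<\Gamma_2<\cdots$ be the points of a unit-rate Poisson process on $(0,\infty)$, and put
$$\Psi_\infty=\inf_{m\ge2}\Psi_m(\Gamma_1,\dots,\Gamma_m).$$
Let $\gamma$ denote Euler's constant.

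**Theorem 3.2.** *Let $U$ be the IET vector of an HPP conditioned on $k$ events. As $k\to\infty$,*
$$\left(\sqrt k\,\big(\log D(U)+\gamma\big),\ \ \frac{\log HD(U)+\gamma k}{\sqrt k},\ \ \sqrt e\,k^{3/2}SD(U)^{1/k}\right)\ \Rightarrow\ (N,\,N,\,\Psi_\infty).$$
*Here $N$ is normal with mean $0$ and variance $\pi^2/6-1$. The variable $\Psi_\infty$ is independent of $N$, is positive and finite, and has no atoms. Consequently:*

1. *$(R_D(U),R_{HD}(U),R_{SD}(U))\Rightarrow(\omega,\omega,\omega')$, where $\omega$ and $\omega'$ are independent and uniform on $[0,1]$.*
2. *Two independent copies of $U$ are ordered in the same way by $D$ and $HD$ with probability tending to $1$, and by $D$ and $SD$ with probability tending to $1/2$.*

The proof is in Part G. The limit of the first coordinate alone is the classical central limit theorem for logarithms of spacings (Darling 1953).

Suppose that realizations of rank below 5% are flagged as outliers. In the limit, the halfspace depth flags almost all of the realizations flagged by the Dirichlet depth. The simplicial depth flags 5% of them, as a random selection would.

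For an HPP the ILR depth equals $1/(1-n\log D)$, so it has the same ranks as $D$. The theorem also applies to an inhomogeneous Poisson process with known positive intensity, provided that all three depths are computed after time re-scaling.

## 4 Illustration

The disagreement can be seen on two explicit realizations.

**A burst.** Let $s_i=ik^{-3/2}$, so that all events fall in the first $k^{-1/2}$ of the window. Then $D\le nk^{-3k/(2n)}\to0$. However, (2.3) gives $W\ge k^{-1/2}$ for large $k$. The pointwise lower bound in Theorem 3.1 then gives $k^{3/2}SD^{1/k}\to\infty$.

**A regular train with one doublet.** Let $u_2=k^{-4}$, and let all other IETs be equal. Then $D\to1$. However, (2.3) gives $W=O(k^{-3}\log k)$. Proposition 2.2(3) then gives $k^{3/2}SD^{1/k}=O(k^{-1/2}\log k)\to0$.

Proposition 2.1 and Theorem 3.2 turn these estimates into the limits in Table 1.

*Table 1: Limiting ranks as $k\to\infty$*

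| Realization | Dirichlet | Halfspace | Simplicial |
|---|---|---|---|
| Burst | 0 | 0 | 1 |
| Regular train with one doublet | 1 | 1 | 0 |

Thus the simplicial depth regards a train that is silent for almost the whole window as more central than almost every Poisson realization.

## 5 Summary

For an HPP with many events, the Dirichlet depth reproduces the halfspace ranks at the cost of one geometric mean. The simplicial ranks are asymptotically independent of both. This follows from a formula, valid at most points of every high-dimensional convex body, that reduces the simplicial depth to the harmonic depth.

The results concern population depths with the number of events fixed by conditioning, and we have not estimated how large $k$ must be in practice. Sample depths, the peeling depth, and processes with history dependence are not treated here.

## References

Afshani, P., Sheehy, D. R. and Stein, Y. (2015). Approximating the simplicial depth. arXiv:1512.04856.

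Bizeul, P. and Klartag, B. (2025). Distances between non-symmetric convex bodies: optimal bounds up to polylog. arXiv:2510.20511.

Brazitikos, S., Giannopoulos, A. and Pafis, M. (2024). Threshold for the expected measure of random polytopes. *Math. Ann.* 388.

Brazitikos, S., Giannopoulos, A., Valettas, P. and Vritsiou, B.-H. (2014). *Geometry of Isotropic Convex Bodies*. American Mathematical Society.

Darling, D. A. (1953). On a class of problems related to the random division of an interval. *Ann. Math. Statist.* 24.

Guédon, O. and Milman, E. (2011). Interpolating thin-shell and sharp large-deviation estimates for isotropic log-concave measures. *Geom. Funct. Anal.* 21.

Hayakawa, S., Lyons, T. and Oberhauser, H. (2023). Estimating the probability that a given vector is in the convex hull of a random sample. *Probab. Theory Related Fields* 185.

Klartag, B. and Lehec, J. (2025). Affirmative resolution of Bourgain's slicing problem using Guan's bound. *Geom. Funct. Anal.* 35.

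Liu, R. Y. (1990). On a notion of data depth based on random simplices. *Ann. Statist.* 18.

Lovász, L. and Vempala, S. (2007). The geometry of logconcave functions and sampling algorithms. *Random Structures Algorithms* 30.

Meyer, M. and Reisner, S. (2006). Shadow systems and volumes of polar convex bodies. *Mathematika* 53.

Meyer, M. and Werner, E. (1998). The Santaló-regions of a convex body. *Trans. Amer. Math. Soc.* 350.

Milman, V. D. and Pajor, A. (1989). Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space. *Lecture Notes in Math.* 1376.

Pafis, M. (2026). Cramér transform, half-space depth and threshold phenomena for convex bodies. arXiv:2608.29972.

Qi, K., Chen, Y. and Wu, W. (2019). Dirichlet depths for point process. arXiv:1909.07324.

Shen, C., Fu, Y., Shi, X. and Chen, M. (2025). Product depth for temporal point processes observed only up to the first $k$ events. arXiv:2511.19375.

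Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. International Congress of Mathematicians* 2.

Wagner, U. (2003). *On $k$-Sets and Applications*. PhD thesis, ETH Zürich.

Wagner, U. and Welzl, E. (2001). A continuous analogue of the upper bound theorem. *Discrete Comput. Geom.* 26.

Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.

Zhou, X., Ma, Y. and Wu, W. (2023). Statistical depth for point process via the isometric log-ratio transformation. *Comput. Statist. Data Anal.* 187.

## Supplementary Materials

### Part A. Quoted Results

A random vector is *isotropic* if it has mean zero and identity covariance. Affine images and independent sums of log-concave vectors are log-concave. We use the following results, in which all constants are positive and absolute.

**(A1)** Let $Y\not\equiv0$ be a real log-concave variable, possibly constant. Then $E\exp(c_1|Y|/E|Y|)\le2$, and in particular $\|Y\|_2\le CE|Y|$. If $Y\ge0$, then $P(Y\le s\,EY)\le C_1s$ for all $s>0$. If $Y$ has variance $1$, its density is at most $1$. See Brazitikos et al. (2014, Chapter 2) and Lovász and Vempala (2007, Lemma 5.5).

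**(A2)** If $Y$ is isotropic and log-concave in $\mathbb R^d$, then for $t\ge0$ (Guédon and Milman 2011),
$$P\big(\big||Y|-\sqrt d\big|\ge t\sqrt d\big)\le C\exp\big(-c\sqrt d\min\{t^3,t\}\big).$$

**(A3)** Let $Y$ be isotropic and log-concave in $\mathbb R^k$ with $k\ge2$, and let $G$ be standard Gaussian. Every gauge, symmetric or not, satisfies $E\|G\|\le C\log k\cdot E\|Y\|$ (Bizeul and Klartag 2025, Corollary 1.6).

**(A4)** If $P\subset\mathbb R^d$ is a polytope with at most $d+3$ vertices and $0$ in its interior, then $|P||P^\circ|\ge(d+1)^{d+1}/(d!)^2$, where $P^\circ$ is the polar body (Meyer and Reisner 2006).

We also use a classical Dirichlet integral. Let $w$ be uniform on $\Delta_k$ and let $y\in(0,\infty)^n$. Integrating $e^{-\langle y,z\rangle}$ over the positive orthant along rays gives $E\langle w,y\rangle^{-n}=\prod_j y_j^{-1}$. By Markov's inequality,
$$P(\langle w,y\rangle\le t)\le t^n\prod_j y_j^{-1}.\tag{A5}$$

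### Part B. Proof of Proposition 2.1

The halfspace $\{v:\sum_i v_i/u_i\le n\}$ contains $u$. By (A5), its probability is at most $n^n\prod_i u_i=D(u)^n$.

The lower bound states that $HD(u)\ge k^k\prod_iu_i$. This is clear for $k=1$, so let $k\ge2$. With $u$ moved to the origin, the simplex is
$$K=\Big\{x\in\mathbb R^k:\ x_i\ge-u_i\ (i\le k),\ \ \sum_i x_i\le u_n\Big\}.$$
Its polar has vertices $-e_i/u_i$ and $(1,\dots,1)/u_n$. Splitting the polar into cones over its facets gives $|K^\circ|=1/(k!\prod_{i\le n} u_i)$. Also $|K|=1/k!$.

Fix a unit vector $v$. Let $H=\{x:\langle x,v\rangle\ge0\}$ and $h=\max_{x\in K}\langle x,v\rangle$. Let $P$ be the projection of $K^\circ$ onto $v^\perp$. It has dimension $k-1$ and at most $k+1$ vertices, and its polar in $v^\perp$ is $P^\circ=K\cap v^\perp$.

The set $K\cap H$ contains a cone of height $h$ over $P^\circ$, so $|K\cap H|\ge h|P^\circ|/k$. The length of the chord of $K^\circ$ parallel to $v$ is a nonnegative concave function on $P$, and it is at least $1/h$ at the origin. Hence $|K^\circ|\ge|P|/(hk)$. By (A4),
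$$|K\cap H|\,|K^\circ|\ge \frac{|P||P^\circ|}{k^2}\ge \frac{k^k}{(k!)^2}.$$
Dividing by $|K||K^\circ|$ gives the lower bound.

Finally, take $u_1=\dots=u_k=t<1/k$. The halfspace on which the first $k$ IETs sum to at most $kt$ contains $u$ and has probability $(kt)^k=k^k\prod_{i\le n} u_i/(1-kt)$. Letting $t\to0$ proves optimality. $\square$

### Part C. Proof of Proposition 2.2

**Statement 1.** An infimum of affine functions is concave, and affine invariance is immediate. For interior $u$, the set $\{\ell\in\mathcal A(K):\ell(u)=1\}$ is compact. The map $\ell\mapsto E[1/\ell(X)]$ is lower semicontinuous by Fatou's lemma, so the infimum is attained.

**Statement 2.** The members of $\mathcal A(K)$ with mean $1$ are the functions $1-\langle\theta,\cdot\rangle$ with $\theta\in K^\circ$. Therefore
$$\rho(u)=\min_{\ell\in\mathcal A(K)}\frac{\ell(u)}{E\ell(X)}.\tag{C.1}$$
Jensen's inequality gives $W\ge\rho$, and $\ell\equiv1$ gives $W\le1$. Now let $f$ attain (C.1) with $Ef(X)=1$, and write $\rho=\rho(u)$. The function $\ell=f+\rho$ has $\ell(u)=2\rho$, and by (A1),
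$$E\frac1{\ell(X)}=\int_0^\infty\frac{P(f(X)\le s)}{(s+\rho)^2}\,ds\le C_1\log(1+1/\rho)+1 .$$

**Statement 3.** Put $J=|\det(X_1-u,\dots,X_k-u)|$, which is almost surely positive. Then $u\in\operatorname{conv}(X_0,\dots,X_k)$ if and only if
$$X_0=u+\sum_{j=1}^k\lambda_j(u-X_j)\quad\text{for some }\lambda\in[0,\infty)^k.$$
This parametrization of $X_0$ has Jacobian $J$. A point lies in $K$ exactly when every $f\in\mathcal A(K)$ is nonnegative there. Hence
$$SD(u)=\frac1{|K|}\,E\Big[J\cdot\operatorname{Leb}\Big\{\lambda\ge0:\ \sum_j\lambda_jf(X_j)\le\Big(1+\sum_j\lambda_j\Big)f(u)\ \ \forall f\in\mathcal A(K)\Big\}\Big].\tag{C.2}$$

By symmetry, at the cost of a factor $n$ we may require that $X_0$ carries the largest barycentric weight of $u$. This means that $\lambda_j\le1$ for all $j$. For any fixed $\ell\in\mathcal A(K)$, the admissible $\lambda$ then satisfy $\sum_j\lambda_j\ell(X_j)\le n\ell(u)$. They therefore have measure at most $(n\ell(u))^k/(k!\prod_j\ell(X_j))$. Since $J\le k!|K|$, we obtain $SD(u)\le n^n(\ell(u)E[1/\ell(X)])^k$. Now minimize over $\ell$.

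**Statement 4.** The members of $\mathcal A(\Delta_k)$ are the functions $\langle\theta,\cdot\rangle$ with $\theta\ge0$ and $\theta\ne0$. Write $X=\xi/S$, where the $\xi_i$ are independent standard exponentials and $S=\sum_i\xi_i$. Then $S$ is independent of $X$ and $E[1/S]=1/k$. Thus
$$\int_0^\infty\frac{dt}{\prod_i(1+t\theta_i)}=E\frac1{\langle\theta,\xi\rangle}=\frac1k\,E\frac1{\langle\theta,X\rangle},$$
which proves that $W=k\Psi_n$. By Jensen's inequality the integral is at least $1/\sum_i\theta_i$. Hence, for all $m\ge2$ and $h\ge0$,
$$\Psi_m(y)\ge\min_i y_i,\qquad \Psi_m(y_1+h,\dots,y_m+h)\ge\Psi_m(y)+h.\tag{C.3}$$
For the upper bound, give the two shortest IETs the weights $1/a$ and $1/b$, and give the others weight zero. With $r=b/a$, the expression in (2.1) equals $2a\,r\log r/(r-1)$, read as $2a$ when $r=1$. This is at most $2a(1+\log r)$. $\square$

### Part D. Three Lemmas

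In Parts D to F we fix $\eta\in(0,1)$ and write
$$\beta=1+\eta,\qquad \tau=n^{-1/10},\qquad \kappa=L_K\sqrt{e/k}.$$
The dimension is assumed to be large in terms of $\eta$ only. All $o(\cdot)$ and $O(\cdot)$ terms may depend on $\eta$, but they are uniform in the body and the point. By affine invariance we take $\mu$ isotropic, so that $|K|=L_K^{-k}$.

In the first two lemmas, $\sigma$ is a log-concave probability measure whose support is a convex body $K'\subset\mathbb R^k$.

**Lemma D.1.** *The set $\{f\in\mathcal A(K'):\int f\,d\sigma=1\}$ contains a $\tau$-net for the $L_2(\sigma)$ distance with at most $\exp(n^{1/4})$ elements.*

*Proof.* We may take $\sigma$ isotropic. The set consists of the functions $1-\langle\theta,\cdot\rangle$ with $\theta\in(K')^\circ$, and the distance is the Euclidean distance in $\theta$. The gauge of $K'$ is at most $1$ on the support of $\sigma$. So (A3) gives
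$$E\sup_{\theta\in(K')^\circ}\langle\theta,G\rangle=E\|G\|_{K'}\le C\log k.$$
By Sudakov's inequality, a maximal $\tau$-separated set has at most $\exp(C'\tau^{-2}\log^2k)\le\exp(n^{1/4})$ elements. $\square$

**Lemma D.2.** *Let $Y_1,\dots,Y_m$ be independent with law $\sigma$, where $m\ge n/\log^3n$. With probability at least $1-\tau$,*
$$\frac1m\sum_{j=1}^m f(Y_j)\le\beta\int f\,d\sigma\quad\text{for all }f\in\mathcal A(K').$$

*Proof.* Take $\sigma$ isotropic and $\int f\,d\sigma=1$. The left side is $f(\bar Y)$, where $\bar Y$ is the sample mean. For some $g$ in the net of Lemma D.1 we have $f(\bar Y)\le g(\bar Y)+\tau|\bar Y|$.

Since $E|\bar Y|^2=k/m\le\log^3n$, we have $P(\tau|\bar Y|>\eta/2)=O(\tau^2\log^3n)$. For fixed $g$, the variable $g(\bar Y)-1$ is log-concave and centered, and its variance is at most $C/m$ by (A1). By (A1) again, it exceeds $\eta/2$ with probability at most $2e^{-c\eta\sqrt m}$. A union bound over the net completes the proof. $\square$

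The last lemma uses the standard expression of a determinant as a product of distances.

**Lemma D.3.** *(a) Let $V=|\operatorname{conv}(X_0,\dots,X_k)|$ and $q=\log^2n$. Then $\|V\|_q\le(\beta\sqrt{e/k})^k$.*

*(b) Let $u\in\mathbb R^k$, and let $Y_1,\dots,Y_k$ be independent with density at most $4n^3$ with respect to $\mu$. With probability $1-o(1)$,*
$$|\det(Y_1-u,\dots,Y_k-u)|\ge\beta^{-k}\sqrt{k!}\,.$$

*Proof.* Write $P_F$ for the orthogonal projection onto a subspace $F$.

(a) If $\dim F=d\ge\sqrt k$, integrating (A2) gives $\||P_FX|\|_q\le(1+o(1))\sqrt d$, because $q=o(k^{1/4})$. Enlarging $F$ if necessary, we obtain
$$\big\|1+|P_FX|\big\|_q\le(1+o(1))\max\{d,\sqrt k\}^{1/2}\quad\text{whenever }\dim F\le d\le n.$$
Now $k!V$ is the absolute determinant of the vectors $(X_j,1)\in\mathbb R^n$. It is the product of the distances from each vector to the span of the preceding ones. The distance from $(X,1)$ to a fixed subspace of codimension $d$ is at most $1+|P_FX|$, where $F$ is the projection to $\mathbb R^k$ of the orthogonal complement of that subspace. Successive conditioning gives $\|k!V\|_q\le e^{o(k)}\sqrt{n!}$. The claim follows from $k!\ge(k/e)^k$.

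(b) The absolute determinant is the product over $j$ of the distances from $Y_j$ to the affine hull of $u,Y_1,\dots,Y_{j-1}$. This hull has codimension $d=k-j+1$ almost surely. Given the earlier points, the distance is $|P_FY_j-v|$ for a fixed $d$-dimensional subspace $F$ and a fixed $v\in F$.

If $d\ge\sqrt k$, project further onto a $(d-1)$-dimensional subspace of $F$ orthogonal to $v$. By (A2), the distance is below $\sqrt{d/\beta}$ with probability at most $Cn^3\exp(-c_\eta k^{1/4})$. If $d<\sqrt k$, project onto a line in $F$. By (A1), the distance is below $n^{-5}$ with probability at most $8n^{-2}$.

These probabilities sum to $o(1)$. Outside these events, the product is at least $\beta^{-k/2}n^{-6\sqrt k}\sqrt{k!}\ge\beta^{-k}\sqrt{k!}$. $\square$

### Part E. Lower Bound in Theorem 3.1

We apply Cramér's method of exponential tilting to the pairs $(\lambda_j,X_j)$ in (C.2).

**Step 1: the optimal function.** Fix $u$ with $W=W(u)\ge n^{-2}$. Choose a minimizer $\ell$, scaled so that $E[1/\ell(X)]=1$ and $\ell(u)=W$. For $f\in\mathcal A(K)$ and $t>0$, minimality gives $E[1/(\ell+tf)(X)]\ge W/(W+tf(u))$. Subtract both sides from $1$, divide by $t$, and let $t\downarrow0$. By monotone convergence,
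$$E\frac{f(X)}{\ell(X)^2}\le\frac{f(u)}W\quad\text{for all }f\in\mathcal A(K).\tag{E.1}$$

**Step 2: the tilted law.** For $\lambda>0$, let $\bar\lambda$ be the smallest integer power of $\beta$ that is at least $\lambda$. Define a measure on $(0,\infty)\times K$ by
$$\nu(d\lambda,dx)=e^{-\bar\lambda\ell(x)}\,d\lambda\,\mu(dx).$$
Since $\lambda\le\bar\lambda\le\beta\lambda$, its total mass lies in $[\beta^{-1},1]$. By (E.1),
$$\int\bar\lambda f\,d\nu\le\beta\, E\frac{f(X)}{\ell(X)^2}\le\frac{\beta f(u)}W.\tag{E.2}$$
Also, for a sufficiently large constant $M=M(\eta)$,
$$\int\min\{\bar\lambda\ell,M\}\,d\nu\ge\int_0^\infty\min\{s,M\}e^{-\beta s}ds\ge\beta^{-3}.$$

Divide the space into classes according to the value of $\bar\lambda$. The classes with $\bar\lambda<1/n$ have total mass at most $1/n$. Those with $\bar\lambda>n^3$ have total mass at most $\beta/n$, by (E.2) with $f\equiv1$. Delete all of these. From the remaining $O(\log n)$ classes, also delete those of mass below $\log^{-2}n$. The deleted mass is $o(1)$.

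Let $Q$ be the restriction of $\nu$ to the retained classes, normalized to be a probability. Its density with respect to $d\lambda\,d\mu$ is at most $\beta^2e^{-\bar\lambda\ell}$, and
$$E_Q[\bar\lambda f]\le\beta^3f(u)/W,\qquad E_Q\min\{\bar\lambda\ell,M\}\ge\beta^{-4}.$$
Each retained class $\{\bar\lambda=a\}$ has probability $\pi_a\ge\log^{-2}n$. Within that class, $x$ has the log-concave law $\sigma_a\propto e^{-a\ell}\mu$. The $x$-marginal of $Q$ has density at most $4n^3$ with respect to $\mu$.

**Step 3: a likely event.** Draw $k$ independent pairs $(\lambda_j,x_j)$ from $Q$. By Chebyshev's inequality, with probability $1-o(1)$ every retained class $a$ receives between $k\pi_a/2$ and $\beta k\pi_a$ pairs. Conditionally on the class labels, apply Lemma D.2 to each class. Thus, with probability $1-o(1)$, all $f\in\mathcal A(K)$ satisfy
$$\sum_j\lambda_jf(x_j)\le\beta^2k\sum_a\pi_a\,a\int f\,d\sigma_a\le\frac{\beta^5k}{W}f(u).\tag{E.3}$$
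By Chebyshev's inequality for the bounded variables $\min\{\bar\lambda_j\ell(x_j),M\}$, and by Lemma D.3(b), we also have with probability $1-o(1)$
$$\sum_j\bar\lambda_j\ell(x_j)\ge\beta^{-5}k,\qquad |\det(x_1-u,\dots,x_k-u)|\ge\beta^{-k}\sqrt{k!}\,.\tag{E.4}$$

**Step 4: removing the tilt.** On the event given by (E.3) and (E.4), the density of $Q^{\otimes k}$ is at most $\beta^{2k}\exp(-\beta^{-5}k)$. The event therefore has $(d\lambda\,d\mu)^{\otimes k}$-measure at least $\frac12\beta^{-2k}\exp(\beta^{-5}k)$.

Multiply every $\lambda_j$ by $W/(\beta^5k)$. By (E.3), the rescaled configurations satisfy the constraints in (C.2). Hence
$$SD(u)\ge L_K^k\cdot\beta^{-k}\sqrt{k!}\cdot\Big(\frac W{\beta^5k}\Big)^k\cdot\tfrac12\beta^{-2k}\exp(\beta^{-5}k).$$
Using $k!\ge(k/e)^k$, we obtain
$$SD(u)^{1/k}\ge2^{-1/k}\beta^{-8}\exp(\beta^{-5}-1)\,\kappa W.$$
For small $\eta$ and large $k$, this is at least $(1-\varepsilon)\kappa W$. $\square$

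### Part F. Upper Bound in Theorem 3.1

Let $w=(w_0,\dots,w_k)$ be uniform on $\Delta_k$ and independent of the $X_j$. Then $Z=\sum_jw_jX_j$ is uniform on the random simplex. By Fubini's theorem, for measurable $A\subset K$,
$$\int_A SD\,d\mu=L_K^k\,E\big[V\,\mathbf 1\{Z\in A\}\big].\tag{F.1}$$
For $n^{-2}\le t\le1$, put
$$A_t=\{u:\rho(u)\ge n^{-2},\ W(u)\le t\},\qquad \mathcal L=\Big\{\ell\in\mathcal A(K):E\frac1{\ell(X)}=1,\ E\ell(X)\le n^2\Big\}.$$
If $u\in A_t$, its normalized minimizer satisfies $\ell(u)\le t$, and it lies in $\mathcal L$ by (C.1).

For a single $\ell\in\mathcal L$, (A5) gives $P(\ell(Z)\le t)\le t^n$. We need nearly the same bound when $\ell$ may depend on $Z$. For this we approximate $\ell$ with small relative error, even where $\ell$ is very small, by repeatedly halving the body.

**Step 1: a small family of approximations.** For each convex body $K'\subset K$, fix the net of Lemma D.1 for its uniform distribution, and write $L_2(K')$ for the corresponding space. Put $I=\lceil4\log_2n\rceil$ and $\delta=n^{-3}$.

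Given $\ell\in\mathcal L$, set $K_0=K$ and do the following for $i=0,\dots,I-1$.

- Let $m_i$ be the mean of $\ell$ on $K_i$, and let $a_i$ be $m_i$ rounded down to an integer power of $\beta$.
- Choose $g_i$ in the net of $K_i$ with $\|\ell/m_i-g_i\|_{L_2(K_i)}\le\tau$.
- Let $K_{i+1}$ be the part of $K_i$ where $g_i$ is at most its median on $K_i$. If $g_i\equiv1$, use the first coordinate in place of $g_i$ for this cut.

Each $K_i$ is a convex body with $\mu(K_i)=2^{-i}$. Define
$$g=a_ig_i\ \text{ on }K_i\setminus K_{i+1},\qquad g=0\ \text{ on }K_I.$$
Jensen's inequality on $K_i$ gives $m_i\ge2^{-i}\ge n^{-4}$, and $m_i\le2^iE\ell(X)\le n^6$. So each step has $O(\log n)\exp(n^{1/4})$ possible outcomes $(a_i,g_i)$. As $\ell$ ranges over $\mathcal L$, at most $\exp(n^{1/3})$ functions $g$ and at most $\exp(n^{1/3})$ bodies $K_i$ occur.

**Step 2: accuracy of the approximation.** By (A1), the median of $g_i$ is at least an absolute constant $c_0>0$. Thus $g_i\ge c_0$ on $K_i\setminus K_{i+1}$. Call $x\in K_i\setminus K_{i+1}$ *bad for $\ell$* if
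$$|\ell(x)/m_i-g_i(x)|>\eta c_0/2.$$
At every other point of $K\setminus K_I$ we have $g/\beta\le\ell\le\beta^2g$. The inequality $g/\beta\le\ell$ also holds on $K_I$.

By Chebyshev's inequality, the bad points at level $i$ have measure $O(2^{-i}\tau^2)$. On them $g\ge c_02^{-i}/\beta$. Therefore
$$E\frac1{g(X)+\delta}\le\beta^2+O(I\tau^2)+\frac{2^{-I}}\delta\le\beta^3.\tag{F.2}$$

**Step 3: few vertices are bad.** For a body $K'$ occurring in Step 1, put
$$T(K')=\sup\Big\{\sum_{j=0}^k|h(X_j)|\,\mathbf 1_{K'}(X_j):\ h\text{ affine},\ \|h\|_{L_2(K')}=1\Big\}.$$
The affine functions form an $n$-dimensional space. So $T(K')$ is at most twice the maximum over a $\frac12$-net of its unit sphere with at most $5^n$ elements. For each $h$ in this net, (A1) gives $E\exp(c_1|h(X)|\mathbf 1_{K'}(X))\le2$. Hence
$$P\big(T(K')>2n\log^2n\big)\le10^n\exp(-c_1n\log^2n).$$
Let $\Omega$ be the event that $T(K')\le2n\log^2n$ for all the bodies of Step 1. A union bound gives $P(\Omega^c)\le n^{-2n}$.

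On $\Omega$, simultaneously for all $\ell\in\mathcal L$, the number of vertices $X_j$ that are bad for $\ell$ is at most
$$I\cdot\frac{2\tau}{\eta c_0}\cdot2n\log^2n\le r,\qquad\text{where } r=\lfloor n^{19/20}\rfloor .$$

**Step 4: the probability that $Z\in A_t$.** Suppose that $\Omega$ holds and $Z\in A_t$. Take $\ell\in\mathcal L$ with $\ell(Z)\le t$, its approximation $g$, and the set $B$ of indices of its bad vertices. Define
$$y_j=\delta\quad(j\in B),\qquad y_j=g(X_j)+\delta\quad(j\notin B).$$
Then $y_j\le\beta\ell(X_j)+\delta$ for every $j$, so $\langle w,y\rangle\le\beta t+\delta\le\beta^2t$.

Now fix a deterministic pair $(g,B)$ with $|B|\le r$, and define $y$ in the same way. Applying (A5) conditionally on the vertices, and then (F.2), gives
$$P(\langle w,y\rangle\le\beta^2t)\le(\beta^2t)^n\beta^{3n}\delta^{-r}.$$
There are at most $\exp(n^{1/3})(n+1)^r$ such pairs. Since $r\log n=o(n)$ and $n^{-2}\le t\le1$,
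$$P(Z\in A_t)\le n^{-2n}+e^{o(n)}(\beta^5t)^n\le(\beta^6t)^k.$$

**Step 5: conclusion.** Apply Hölder's inequality to (F.1) with $q=\log^2n$, and use Lemma D.3(a). Since $t^{-1/q}\le e^{2/\log n}\to1$,
$$\int_{A_t}SD\,d\mu\le(\beta\kappa)^k(\beta^6t)^{k(1-1/q)}\le(\beta^8\kappa t)^k .$$
Consider the points with $\rho\ge n^{-2}$, $t/\beta<W\le t$ and $SD^{1/k}>\beta^{10}\kappa W$. They lie in $A_t$ and satisfy $SD>(\beta^9\kappa t)^k$. By Markov's inequality, they have measure at most $\beta^{-k}$.

Since $\rho\le W\le1$, it takes $O(\log n)$ values of $t$ to cover all points with $\rho\ge n^{-2}$. By (2.2), the other points have measure at most $k/n^2$. Hence, outside a set of measure at most
$$k/n^2+O(\beta^{-k}\log n)\le1/k,$$
we have both $W\ge n^{-2}$ and $SD^{1/k}\le\beta^{10}\kappa W$. Choosing $\eta$ small and using Part E proves Theorem 3.1. $\square$

### Part G. Proof of Theorem 3.2

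Write $U=\xi/S$ as in Part C, and let $\xi_{(1)}<\dots<\xi_{(n)}$ be the order statistics.

**The Dirichlet and halfspace depths.** Put $\phi(x)=\log x+\gamma-(x-1)$ and $T_n=n^{-1/2}\sum_i\phi(\xi_i)$. The variable $\phi(\xi_1)$ has mean $0$ and variance $\pi^2/6-1$. Since $\log D(U)=n^{-1}\sum_i\log\xi_i-\log(S/n)$,
$$\sqrt k\,(\log D(U)+\gamma)=T_n+o_P(1)\Rightarrow N.$$
By Proposition 2.1, $\log HD=n\log D+O(\log n)$. So the second coordinate is also $T_n+o_P(1)$.

**The simplicial depth.** For $2\le m\le n$, put $Y_{n,m}=\Psi_m(n\xi_{(1)},\dots,n\xi_{(m)})$. By symmetry and homogeneity of $\Psi_n$, we have $W(U)=kY_{n,n}/(nS)$. The isotropic constant of the simplex satisfies
$$L_{\Delta_k}^{2k}=\frac{(k!)^2}{(k+1)^{k+1}(k+2)^k},$$
so $L_{\Delta_k}\to1/e$. Theorem 3.1 and the law of large numbers give
$$\sqrt e\,k^{3/2}SD(U)^{1/k}=(1+o_P(1))\,Y_{n,n}.$$

By (2.1), $\Psi_m$ is nondecreasing in each coordinate and does not increase when a coordinate is appended. It is finite and concave on $(0,\infty)^m$, hence continuous. Rényi's representation lets us realize the order statistics as
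$$n\xi_{(i)}=\sum_{j\le i}\frac n{n-j+1}\,(\Gamma_j-\Gamma_{j-1}),\qquad\Gamma_0=0.$$
In this coupling $n\xi_{(i)}\ge\Gamma_i$, and $n\xi_{(i)}\to\Gamma_i$ for fixed $i$. Therefore
$$\Psi_\infty\le Y_{n,n}\le Y_{n,m}\ \xrightarrow[n\to\infty]{}\ \Psi_m(\Gamma_1,\dots,\Gamma_m)\ \xrightarrow[m\to\infty]{}\ \Psi_\infty .$$
It follows that, for every $\varepsilon>0$,
$$\lim_{m\to\infty}\limsup_{n\to\infty}P(|Y_{n,m}-Y_{n,n}|>\varepsilon)=0.\tag{G.1}$$

By (C.3), $\Gamma_1\le\Psi_\infty\le\Psi_2(\Gamma_1,\Gamma_2)<\infty$. Also by (C.3), $\Psi_\infty$ is strictly increasing in $\Gamma_1$ when the differences $\Gamma_i-\Gamma_1$ are fixed. Since $\Gamma_1$ has a density and is independent of these differences, $\Psi_\infty$ has no atoms.

**Independence.** Let $b_n=n^{-3/4}$, and let $\tilde\xi_i$ be further independent standard exponentials. Put $\xi_i'=\xi_i$ if $\xi_i>b_n$, and $\xi_i'=b_n+\tilde\xi_i$ otherwise. By the memoryless property, $(\xi_i')_i$ is independent of $(\min\{\xi_i,b_n\})_i$.

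The sum $T_n'=n^{-1/2}\sum_i\phi(\xi_i')$ satisfies
$$E|T_n-T_n'|=O(\sqrt n\,b_n\log n)\to0.$$
For fixed $m$, we have $\xi_{(m)}<b_n$ with probability tending to $1$. On that event, $Y_{n,m}$ is unchanged when each $\xi_i$ is replaced by $\min\{\xi_i,b_n\}$. Hence $(T_n,Y_{n,m})$ converges in law to $(N,\Psi_m(\Gamma_1,\dots,\Gamma_m))$ with independent coordinates. By (G.1), $(T_n,Y_{n,n})\Rightarrow(N,\Psi_\infty)$ with independent coordinates. This proves the joint limit.

**The ranks.** Each coordinate in the theorem is a strictly increasing function of the corresponding depth. The limit distribution functions are continuous, so the marginal distribution functions converge uniformly. This gives statement 1. For two independent copies, the limiting differences $N-N'$ and $\Psi_\infty-\Psi_\infty'$ are independent, symmetric and almost surely nonzero. This gives statement 2. $\square$
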